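# Exact Cluster Recovery by KPALM and ε-KPALM from an Uninformative Start

Claude

*Autonomous unpublished manuscript*

## 1. Goal and Outline

Voldman (2016) introduced the clustering schemes KPALM and ε-KPALM and proved that they converge to critical points. His experiments suggested that KPALM finds better clusterings than k-means, and that ε-KPALM resists outliers.

**The goal is to determine which clustering these schemes find.** The data are $m$ points from spherical Gaussian clusters of equal size with equidistant means. The schemes are unchanged, and start from a sufficiently small random perturbation of the uniform assignment.

- For two clusters, KPALM recovers every label with probability tending to one, **down to the information-theoretic threshold and in every dimension**. This includes regimes in which every partition is a strict local minimizer and k-means does no better than chance.
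- For each fixed $k\ge3$, the same holds with probability bounded away from zero, for a suitable range of perturbation sizes.
- For two clusters, ε-KPALM attains the same threshold in the presence of **adversarial outliers of arbitrary magnitude**. This requires $\varepsilon$ large compared with the separation, and a joint bound on the dimension, $\varepsilon$ and the number of outliers. In contrast, one outlier can ruin every global minimizer of its objective.

**Outline**

- The problem, the model and earlier work (Section 2).
- The squared norm: exact recovery by KPALM (Section 3).
- The norm: exact recovery by ε-KPALM with outliers (Section 4).
- Comparison with k-means and with global minimization (Section 5).
- Proofs (Sections 6 and 7).

## 2. The Clustering Problem

Given $a^1,\dots,a^m\in\mathbb R^n$ and the unit simplex $\Delta\subset\mathbb R^k$, consider

$$(P)\qquad \min\Big\{\sum_{i=1}^m\sum_{l=1}^k w^i_l\,d(x^l,a^i):\ w^i\in\Delta,\ x^l\in\mathbb R^n\Big\}.$$

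Write $d^i(x)=(d(x^l,a^i))_{l\le k}$. Both schemes alternate the steps

$$w^i(t+1)=P_\Delta\Big(w^i(t)-\frac{d^i(x(t))}{\alpha(t)}\Big),\qquad x^l(t+1)=\frac{\sum_i w^i_l(t+1)\vartheta_{il}\,a^i}{\sum_i w^i_l(t+1)\vartheta_{il}}.$$

- **KPALM:** $d(x,a)=\|x-a\|^2$ and $\vartheta_{il}=1$. The limit $\alpha=0$ is k-means.
- **ε-KPALM:** $d(x,a)=(\|x-a\|^2+\varepsilon^2)^{1/2}$ and $\vartheta_{il}=1/d(x^l(t),a^i)$.

### The Data Model

Fix $k\ge2$ and $\delta>0$, and let $m\to\infty$. The dimension, the means and the algorithmic parameters may depend on $m$. "With high probability" (w.h.p.) means with probability tending to one.

**Assumption 1.**

(i) *There are $k$ true clusters of size $m/k$. A point of cluster $l$ is $a^i=\mu_l+z^i$, with independent $z^i\sim N(0,I_n)$, and $\|\mu_l-\mu_j\|=D$ for all $l\ne j$.*

(ii) *With $\rho=D^2/(2k)$ and $\gamma=n/m$,*
$$\mathrm{SNR}:=\frac{k\rho^2}{2(\rho+\gamma)}\ge(2+\delta)\log m.$$

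### What Is Known

- $\mathrm{SNR}=2\log m$ is the minimax threshold for exact recovery: see Ndaoud (2022) for $k=2$ and Chen-Yang (2021) for general $k$. It is attained by spectral methods for $k=2$ (Ndaoud (2022), Abbe-Fan-Wang (2022)) and by a semidefinite relaxation of $(P)$ (Chen-Yang (2021)).
- The analysis of k-means in Lu-Zhou (2016) needs $\rho\gtrsim1+\gamma$, whereas for large $\gamma$ the threshold is $\rho\asymp\sqrt{\gamma\log m}$. The analysis of randomly started EM in Wu-Zhou (2021) needs $n\ll m$.
- In high dimension and high noise, essentially all partitions are fixed points of k-means (Lederman et al. (2026)). KPALM has these fixed points too.
- Optimal mislabeling rates with outliers are known for median-based iterations, given a good initialization or a separate procedure that provides one (Jana-Yang-Kulkarni (2023), Jana-Fan-Kulkarni (2024)).

To my knowledge, no alternating scheme for $(P)$ was known to reach the threshold in all dimensions from an uninformative start.

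The proofs borrow three ideas. A small random start imitates a spectral method (Stöger-Soltanolkotabi (2021)). Leave-one-out comparisons control single coordinates along a trajectory (Chen-Chi-Fan-Ma (2019)), and Proposition 3 replaces them by a random reflection. Comparing two runs bounds the width of the set of bad starting points (Jin et al. (2017)).

### The Starting Point

**Assumption 2.**

(i) *The parameters $\alpha(t)>0$ are deterministic, common to all points, and satisfy $\sum_t1/\alpha(t)=\infty$.*

(ii) *$w^i(0)=(1-\tau)\mathbf 1/k+\tau u^i$, where the $u^i$ are uniform on $\Delta$ and independent of each other and of the data. All centers start at the minimizer of the convex function $\sum_i d(\cdot,a^i)$.*

Part (i) allows constant, harmonic and geometrically decreasing parameters.

**Definition 1.** Given $b>0$, let $t_*$ be the least integer with
$$\sum_{t=1}^{t_*-1}\min\{1,b/\alpha(t)\}\ge32(1+\gamma/\rho)\log m.$$
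Call $\tau>0$ *$b$-small* if $\tau\le m^{-8}\prod_{t=1}^{t_*-1}(1+4kb/\alpha(t))^{-1}$.

For example, if $\alpha(t)\ge b$ for all $t$, then $\tau=m^{-140k(1+\gamma/\rho)}$ is $b$-small. This is polynomially small when $n=O(m\log m)$, and has $O((1+\gamma/\rho)\log m)$ digits in general. All iterations are in exact arithmetic.

**Notation.** For $u,v\in\mathbb R^m$, let $\langle u,v\rangle_m=u^Tv/m$ and $\bar u=\langle u,\mathbf 1\rangle_m$. For a vector or matrix with $m$ rows, $\|S\|_m=\|S\|_F/\sqrt m$, and $\|S\|_\infty$ is the largest absolute entry. The matrix $Z$ has rows $z^i$.

## 3. KPALM: The Squared Norm Distance

### Problem Reformulation

Let $P=I-\mathbf 1\mathbf 1^T/m$ and let $B$ be the centered data matrix. Put
$$K=BB^T/m,\qquad \lambda=\|K\|,\qquad M=K/\lambda,\qquad h_t=\frac{2k\lambda}{\alpha(t)},\qquad \omega_t=\frac{h_t}{1+h_t}.$$
Encode an assignment by the $m\times k$ matrix $S$ with rows $kw^i-\mathbf 1$ and columns $s^l$. Its rows lie in $\Sigma=\{s:\sum_ls_l=0,\ s\ge-1\}$. Let $Y$ encode the true partition.

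The initial centers coincide, so $S(1)=S(0)=\tau\zeta$, where the rows of $\zeta$ are independent and uniform on $\Sigma$. After a center update,
$$\|a^i-x^l\|^2=\|B_i\|^2-\frac{2(Ks^l)_i}{1+\bar s^l}+\frac{\langle s^l,Ks^l\rangle_m}{(1+\bar s^l)^2}.$$
Projection onto $\Sigma$ ignores a constant added to a row. Hence, for $t\ge1$, KPALM reads
$$S(t+1)=\Psi_t(S(t)),\qquad \Psi_t(S)=P_{\Sigma^m}\big(S+h_t\Phi(S)\big),\tag{1}$$
where $\Phi(S)$ is obtained by subtracting row means from the matrix with columns
$$\frac{Ms^l}{1+\bar s^l}-\frac{\langle s^l,Ms^l\rangle_m}{2(1+\bar s^l)^2}\,\mathbf 1.\tag{2}$$

Consider the convex set $\{S\in\Sigma^m:\max_l|\bar s^l|\le\frac12,\ \|S\|_m\le r\}$. Differentiating (2) shows that $\Phi(S)-MS$ is $Cr$-Lipschitz there. Since $\|M\|=1$ and $\Phi(0)=0$, on this set
$$\|\Phi(S)-MS\|_m\le C\|S\|_m^2,\qquad \|\Psi_t(S)-\Psi_t(S')\|_m\le(1+h_t)(1+C\omega_tr)\|S-S'\|_m.\tag{3}$$

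### KPALM Analysis

Suppose that Assumptions 1 and 2 hold and that $\tau$ is $(\rho+\gamma)$-small. If $k\ge3$, suppose also that, for a fixed $A$,
$$\log(1/\tau)\le A(1+\gamma/\rho)\log m.\tag{4}$$
Here and in Section 6, constants $C$ depend only on $k,\delta,A$.

Let $\nu=(\log m)^{-1/2}$ and let $\mathcal Y$ be the column space of $Y$. Let $\mathcal U$ be the span of the $k-1$ leading eigenvectors of $K$, with orthogonal projector $\Pi$. Put $V=\Pi Y$ and $\mathcal W=\mathbb R\mathbf 1+\mathcal Y+\mathcal U$.

**Proposition 1 (The leading eigenspace).** *There is $\kappa=\kappa(k,\delta)\in(0,1]$ such that the following hold w.h.p.*

(i) *The $k-1$ leading eigenvalues of $K$ are $\gamma+\rho(1+O(\nu^2))$. Its other eigenvalues on $\mathbf 1^\perp$ are $\gamma+O(\nu\rho)$.*

(ii) *$\|V-Y\|_m\le C\nu$, and $\|u\|_\infty\le C\|u\|_m$ for $u\in\mathbb R\mathbf 1+\mathcal U$. The projection of each coordinate vector $e_i$ onto $\mathcal W$ has norm at most $C/(\nu\sqrt m)$.*

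(iii) *If point $i$ belongs to cluster $l$, then $V_{il}-V_{ij}\ge\kappa$ for all $j\ne l$.*

On this event, with $\beta=\gamma/\lambda\in(0,1)$,
$$M=M\Pi+\beta(P-\Pi)+N,\qquad N\mathbf 1=0,\quad N\Pi=0,\quad\|N\|\le C\nu.\tag{5}$$

Define the linearized run and its scale by
$$L(t)=\prod_{j=1}^{t-1}(I+h_jM)\,S(1),\qquad c_t=c_1\prod_{j=1}^{t-1}(1+h_j),\qquad \sigma_t=\min\{c_t,1\}.$$
For $k\ge3$ take $c_1=\tau/\sqrt m$. For $k=2$, $\Pi S(1)$ is a multiple of $V$, and we number the centers so that $\Pi S(1)=c_1V$ with $c_1>0$.

Put $\Lambda=e^{8k/\kappa}$ and fix a sufficiently small $\xi=\xi(k,\delta,A)>0$. Constants that also depend on $\xi$ are written $C_\xi$. Let $t_0$ be the last time with $c_t\le\xi$, and $t_1$ the last time with $c_t\le\Lambda$. Let $S^\circ$ solve (1) for $t\ge t_*$ with $S^\circ(t_*)=\Pi L(t_*)$.

Call the start *aligned* if
$$\tau/m\le c_1\le\tau,\qquad\|\Pi S(1)\|_m\le C_0c_1,\qquad\|\Pi L(t_0)-c_{t_0}V\|_m\le\xi c_{t_0},$$
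where $C_0=C_0(k,\delta,A)$ is sufficiently large.

**Proposition 2 (Control on average).** *Given data satisfying Proposition 1, the start is aligned with probability $1-o(1)$ if $k=2$, and with probability at least $p(k,\delta,A)>0$ for large $m$ if $k\ge3$. For an aligned start:*

(i) *the columns of $S^\circ(t)$ lie in $\mathbb R\mathbf 1+\mathcal U$ for $t_*\le t\le t_0$;*

(ii) *for $t_0\le t\le t_1$,*
$$\|S^\circ(t)-\sigma_tY\|_m\le C\xi c_t,\qquad\|S(t)-S^\circ(t)\|_m\le Cm^{-2}c_t.$$

Control on average is not enough. When $\beta$ is close to one, a point that commits to a wrong cluster stays there. The next result controls every point while the constraints become active.

**Proposition 3 (Control of every point).** *The probability that the start is aligned and one of the bounds*
$$\|NY\|_\infty\le C\xi,\qquad\|NS(t)\|_\infty\le C\xi c_t\quad(t_0\le t\le t_1)$$
*fails tends to zero.*

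### Exact Recovery by KPALM

Say that a run *succeeds* if no cluster ever becomes empty and $w(t)$ equals the true partition, up to relabeling, for all large $t$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\tau$ is $(\rho+\gamma)$-small. No upper bound on $n$ is required.*

(i) *If $k=2$, KPALM succeeds w.h.p.*

(ii) *If $k\ge3$ and (4) holds, there is $p=p(k,\delta,A)>0$ such that, for each fixed $r\ge1$, at least one of $r$ independently started runs succeeds with probability at least $1-(1-p)^r-o(1)$.*

*For $\alpha(t)\equiv\rho+\gamma$, these conclusions hold with the true partition reached in $O(\log(1/\tau))$ iterations.*

The constant $p$ given by the proof is small. No claim is made that a single run succeeds w.h.p. when $k\ge3$.

## 4. ε-KPALM: The Norm Distance with Outliers

Let $k=2$. After a translation, the clean points are $y_i\theta+z^i$, with $y_i=\pm1$, $\bar y=0$ and $\|\theta\|^2=\rho$. An adversary sees the clean data, but not the random start, and replaces at most $q$ points by arbitrary vectors. Let $\mathcal I$ index the untouched points.

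**Assumption 3.** *With $R^2=n+\varepsilon^2$ and a sufficiently small constant $\eta=\eta(\delta)>0$,*
$$\rho\le\eta^2\varepsilon^2,\qquad(q+1)R^2\le\eta^2m\rho.$$

For $\varepsilon=\sqrt\rho/\eta$, this permits $q+1$ of order $m\min\{1,\rho/n\}$. When $n=O(\rho)$, that is a constant fraction of the data.

### ε-KPALM Analysis

Write $w^i=\frac12(1+s_i,1-s_i)$, $d_i(x)=d(x,a^i)$ and $\vartheta_i(x)=R/d_i(x)$. Here and in Section 7, put $h_t=2\rho/(R\alpha(t))$ and $\xi=\sqrt\eta$, and let $C$ denote absolute constants. The scheme becomes
$$s(t+1)=\operatorname{clip}\big(s(t)+h_tF(t)\big),\qquad F_i(t)=\frac R{2\rho}\big(d_i(x^2(t))-d_i(x^1(t))\big),$$
$$x^{1}(t+1)=T(s(t+1),x^1(t)),\qquad x^2(t+1)=T(-s(t+1),x^2(t)).$$
Here clip is the projection onto $[-1,1]^m$, and
$$T(s,x)=\frac{\sum_i(1+s_i)\vartheta_i(x)a^i}{\sum_i(1+s_i)\vartheta_i(x)}.$$

Suppose that Assumptions 1–3 hold and that $\tau$ is $(\rho/R)$-small. W.h.p. the clean data are such that the next three statements hold for every choice of outliers.

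**Proposition 4 (Escape).** *With probability $1-o(1)$ over the start, there are a time $t_2$ and $c\in(0,1)$ such that, after possibly exchanging the centers,*
$$\|s(t_2)-cy\|_m\le\xi c,\qquad\big\|\tfrac12(x^1(t_2)-x^2(t_2))-c\theta\big\|\le\tfrac12c\sqrt\rho.$$

**Proposition 5 (Growth).** *Such a run later reaches a state with $\|s-y\|_m\le C\xi$.*

**Proposition 6 (Identification).** *After that, $s_i(t)=y_i$ for all $i\in\mathcal I$ and all sufficiently large $t$.*

### Exact Recovery by ε-KPALM

**Theorem 2.** *Let $k=2$. Suppose that the clean data satisfy Assumption 1, that Assumptions 2 and 3 hold, and that $\tau$ is $(\rho/R)$-small. Then w.h.p., from some iteration on, ε-KPALM assigns every untouched point entirely to its true cluster, up to relabeling. Its centers then stay within $C\eta D$ of the true means.*

## 5. Comparison with k-means and with Global Minimization

**The proximal term matters.** The following is an instance of the phenomenon in Lederman et al. (2026). Take $n=m^4$ and $\rho=m^{3/2}\log m$. Then $\mathrm{SNR}\asymp\log^2m$, so Theorem 1 applies. By Proposition 1, $\|K-\gamma P\|\le2\rho$ w.h.p.

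For a nonempty set $\mathcal C$ with centroid $x$, put $u=e_i-\mathbf 1_{\mathcal C}/|\mathcal C|$. Then
$$\|a^i-x\|^2=m\,u^TKu=n\big(1\mp1/|\mathcal C|\big)+O(m\rho),$$
with the minus sign exactly when $i\in\mathcal C$. Since $m\rho=o(n/m)$, every point is strictly closest to its own centroid in *every* partition into $k$ nonempty clusters. All these partitions are strict local minimizers.

Now start k-means with a center update from the same $w(0)$. It assigns each point to the largest entry in its row of $\Phi(\tau\zeta)$. Since $\|\Phi(\tau\zeta)/\tau-\zeta\|_m=o(1)$ w.h.p., all but $o(m)$ points follow the largest entry in their row of $\zeta$. The method stops there, with accuracy $1/k+o(1)$.

**ε-KPALM is more robust than its objective.** Move one data point to infinity. The optimal value of $(P)$ stays bounded, because one center can follow that point. Thus a global minimizer keeps every point within a bounded distance of a center. For $k=2$, it eventually merges all the remaining points into one cluster. This breakdown is classical (García-Escudero-Gordaliza (1999)). The guarantee of Theorem 2 is unaffected by it.

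## 6. KPALM Proofs

### Leading Eigenspace Proof (Proposition 1)

Write $B=\Theta+PZ$, where $\Theta$ contains the centered means. Equal sizes and equal distances give $\Theta\Theta^T/m=\rho\Pi_{\mathcal Y}$, where $\Pi_{\mathcal Y}$ projects onto $\mathcal Y$. Thus $K=\rho\Pi_{\mathcal Y}+\gamma P+E$.

Standard Gaussian matrix bounds give $\|\Theta Z^T\|\le Cm\sqrt\rho$ and $\|ZZ^T-nI\|\le C(\sqrt{mn}+m)$ w.h.p. Assumption 1(ii) gives $\rho+\gamma\le C\nu^2\rho^2$. Therefore
$$\|E\|\le C(\sqrt\rho+\sqrt\gamma+1)\le C\nu\rho.$$
In an orthonormal basis of $\mathcal Y$, the entries of $\Pi_{\mathcal Y}E\Pi_{\mathcal Y}$ are centered, with variance at most $C(\rho+\gamma)/m$. Hence $\|\Pi_{\mathcal Y}E\Pi_{\mathcal Y}\|\le\nu^2\rho$ w.h.p.

Let $Q=P-\Pi_{\mathcal Y}$. Weyl's inequality gives the second claim of (i). The Davis–Kahan theorem gives $\|\Pi-\Pi_{\mathcal Y}\|\le C\nu$, and so $\|V-Y\|_m\le C\nu$. A unit vector $u\in\mathcal U$ has $\|Qu\|\le C\nu$, so
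$$u^TKu=\gamma+\rho(1-\|Qu\|^2)+u^TEu=\gamma+\rho(1+O(\nu^2)).$$
This proves (i).

Let $y$ be column $l$ of $Y$ minus column $j$, so that $\|y\|_m^2=2k$, and let $v=\Pi y$. The vector $v'=(K-\gamma I-\rho I)v$ lies in $\mathcal U$ and has $\|v'\|_m\le C\nu^2\rho$. Also $\rho Qv=QEv-Qv'$. Consequently
$$\|Qv\|_m\le\|QEy\|_m/\rho+C\nu^2.$$
Now $QEy=QKy=QZ(B^Ty/m)$. The vector $B^Ty/m$ is independent of $QZ$, and its squared norm is $\langle y,Ky\rangle_m=2k(\rho+\gamma)(1+O(\nu))$. Therefore, w.h.p.,
$$\|Qv\|_m\le(1+o(1))\,k/\sqrt{\mathrm{SNR}}+C\nu^2.$$

The law of $B$ is invariant under orthogonal maps of $\mathbb R^m$ that fix $\mathbb R\mathbf 1+\mathcal Y$ pointwise. The direction of $Qv$ is therefore uniform in the range of $Q$, and w.h.p.
$$\|Qv\|_\infty\le(1+o(1))\sqrt{2\log m}\,\|Qv\|_m\le k\sqrt{2/(2+\delta)}+o(1).$$
The vector $v-y-Qv\in\mathcal Y$ is constant on clusters, so its entries are $O(\nu)$. Since $y_i=k$ on cluster $l$, (iii) follows.

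These finitely many vectors $v$ have bounded entries, and $\Pi:\mathcal Y\to\mathcal U$ is nearly an isometry. This gives the sup-norm bound in (ii).

Finally, $\mathcal W=(\mathbb R\mathbf 1+\mathcal Y)\oplus Q\mathcal U$. Given its dimension, which is less than $k$, the subspace $Q\mathcal U$ is uniform in the range of $Q$. A spherical tail bound and a union bound over $i$ give the last claim of (ii). ∎

### Control on Average Proof (Proposition 2)

We use $\omega_t\le\log(c_{t+1}/c_t)$ and $\omega_tc_t\le c_{t+1}-c_t$. Treating the end terms separately, these give
$$\sum_{t\le t_1}\omega_t\sigma_t\le\Lambda+1,\qquad\sum_{t=t_0}^{t_1}\omega_t\le2+\log(\Lambda/\xi).\tag{6}$$

*Alignment.* Let the columns of $U$ be an orthonormal basis of $\mathcal U$. Its entries are $O(m^{-1/2})$. By the Lindeberg theorem, $U^T\zeta$ converges in law, uniformly over such $U$, to a nondegenerate Gaussian on the $(k-1)\times k$ matrices with zero row sums. Moreover, $\|\Pi S(1)\|_m=\tau\|U^T\zeta\|_F/\sqrt m$. For $k=2$ we have $\Pi L(t)=c_tV$, so the start is aligned w.h.p.

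For $k\ge3$, let $G$ be the restriction to $\mathcal U$ of $\prod_{1\le t<t_0}(I+h_tM)/(1+h_t)$. It does not depend on $\zeta$. The eigenvalues of its $t$-th factor lie in $[1-C\nu^2\omega_t\rho/(\rho+\gamma),\,1]$, and $\sum_{t<t_0}\omega_t\le\log(\sqrt m/\tau)$. By (4), $\|G\|\le1$ and $\|G^{-1}\|\le C$.

Thus the start is aligned whenever $\|\sqrt m\,\Pi\zeta-G^{-1}V\|_m\le\xi$. This asks $U^T\zeta$ to lie in a ball of radius $\xi$ with bounded center, which has probability bounded below.

From now on, assume alignment. Suppose that $L'(t+1)=(I+h_tM)L'(t)\in\Sigma^m$. By (3), a solution of (1) satisfies
$$\frac{\|S(t+1)-L'(t+1)\|_m}{c_{t+1}}\le\frac{\|S(t)-L'(t)\|_m}{c_t}+C\omega_t\frac{\|S(t)\|_m^2}{c_t}.\tag{7}$$
The same bound holds for the iterate before projection. The inductions below also keep all column means in $[-\frac12,\frac12]$, as (3) requires.

*Up to time $t_*$.* Since $(\rho+\gamma)/2\le\lambda\le2(\rho+\gamma)$, Definition 1 gives
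$$c_{t_*}\le m^{-8},\qquad\sum_{t<t_*}\omega_t\ge16(1+\gamma/\rho)\log m.$$
Also $\|L(t)\|_m\le m^2c_t$, so $L(t)\in\Sigma^m$ for $t\le t_*$. Induction in (7) yields $\|S(t)-L(t)\|_m\le Cm^{-4}c_t$.

On $\mathcal U^\perp$, the spectrum of $M$ lies in $[0,1-g]$, where $g=\rho/(2(\rho+\gamma))$. Hence
$$\|(I-\Pi)L(t_*)\|_m\le m^2c_{t_*}\prod_{t<t_*}(1-g\omega_t)\le m^{-6}c_{t_*}.$$
It follows that $\|S(t_*)-S^\circ(t_*)\|_m\le m^{-2}c_{t_*}$.

*From $t_*$ to $t_0$.* Here $\|\Pi L(t)\|_\infty\le Cc_t\le C\xi<1$. Apply (7) with $L'=\Pi L$. By induction, both $S(t)$ and $S^\circ(t)$ are within $(m^{-2}+Cc_t)c_t$ of $\Pi L(t)$.

The map $\Phi$ preserves matrices with columns in $\mathbb R\mathbf 1+\mathcal U$. By Proposition 1(ii), the entries of each iterate of $S^\circ$ before projection are $O(\xi)$. The projection is therefore inactive, which proves (i). At time $t_0$, both runs are within $C\xi c_{t_0}$ of $c_{t_0}Y$.

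*From $t_0$ to $t_1$.* We have $\|MY-Y\|_m\le C\nu$. The columns of $Y$ have mean zero and equal norms, so (2) gives $\|\Phi(\sigma Y)-\sigma Y\|_m\le C\nu\sigma$ for $0\le\sigma\le1$. Also $P_{\Sigma^m}((1+h_t)\sigma_tY)=\sigma_{t+1}Y$.

For either run, let $r_t$ be its distance to $\sigma_tY$ divided by $c_t$. While $r_t\le1/(2\Lambda)$, (3) gives
$$r_{t+1}\le(1+C\omega_t\sigma_t)r_t+C\nu\omega_t.$$
By (6), $r_t\le C\xi+C_\xi\nu\le C'\xi$ for large $m$. This closes the induction when $\xi$ is small.

Both runs thus have norm $O(\sigma_t)$ on $[t_*,t_1]$. Applying (3) and (6) to their difference completes (ii). ∎

### Control of Every Point Proof (Proposition 3)

Condition on $\zeta$, on $K\Pi$ and on the spectrum of $K$. These determine the event of Proposition 1, alignment, and $h_t,c_t,t_0,t_1$. By Proposition 2(i), they also determine $S^\circ(t_0)$. Assume that both events hold.

By the invariance used above, the conditional law of $N$ is invariant under conjugation by orthogonal maps that fix $\mathcal W$ pointwise. Proposition 2 applies to each such conjugate.

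For $t_0\le t\le t_1$, put $X_t=S^\circ(t)/c_t$, regarded as a function of $N$. Since $NV=0$,
$$\|X_t-\sigma_tY/c_t\|_m\le C\xi,\qquad\|NX_t\|_m\le C\nu\xi,\qquad\|X_t\|_\infty\le C_\xi.\tag{8}$$
The last bound follows from Proposition 1(ii) at $t_0$, and from $c_t>\xi$ afterwards.

Fix $i$, let $e$ be the projection of $e_i$ onto $\mathcal W^\perp$, and define
$$f(N)=\max_{t_0\le t\le t_1}\|e^TNX_t\|.$$
Since $\|e_i-e\|\le C/(\nu\sqrt m)$ and $e^TY=0$, (8) gives, for large $m$,
$$\|e_i^TNX_t\|\le f(N)+C\xi,\qquad\|e^TX_t\|\le C\xi/\nu.\tag{9}$$

*A random reflection.* Draw $v$ uniformly from the sphere of radius $\|e\|$ in $\mathcal W^\perp$, independently of $N$. Set
$$u=\frac{e-v}{\|e-v\|},\qquad O=I-2uu^T,\qquad N'=ONO.$$
Then $Oe=v$, and $N'$ has the same law as $N$. Let $X_t'$ be the trajectory for $N'$.

We have $\|X_{t+1}-X_t\|_m\le C\omega_t$. By (6), the trajectory has a $1/m$-net of at most $C_\xi m$ of its own points, however many iterations it contains. This net is independent of $v$.

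For a fixed $x$, the bound $|v^Tx|\le C\|x\|_m/\nu$ fails with probability at most $m^{-6}$. Use (8), $v^TY=0$ and a union bound. With probability at least $1-m^{-3}$,
$$\|e-v\|\ge1,\qquad\max_t\|v^TX_t\|\le C\xi/\nu,\qquad\max_t\|v^TNX_t\|\le C\xi.$$

On this event, $\|u^TX_t\|\le C\xi/\nu$ and $\|u^TNX_t\|\le f(N)+C\xi$. The identity $N'-N=ON(O-I)+(O-I)N$ then gives
$$\|(N'-N)X_t\|_F\le C(\xi+f(N)).$$
By (2), replacing $N$ by $N'$ changes $\Phi(S)$ by at most $C\|(N'-N)S\|_F$ in Frobenius norm. Hence
$$\|X'_{t+1}-X_{t+1}\|_F\le(1+C\omega_t\sigma_t)\|X'_t-X_t\|_F+C\omega_t(\xi+f(N)).$$
Since $X'_{t_0}=X_{t_0}$, (6) yields $\|X_t'-X_t\|_F\le C_\xi(1+f(N))$.

Finally,
$$e^TN'X_t'=v^TNX_t+v^TN(OX_t'-X_t),$$
and $\|OX'_t-X_t\|_F\le\|X'_t-X_t\|_F+2\|u^TX_t\|$. Because $\|N\|\le C\nu$, for large $m$ we obtain
$$f(N')\le C\xi+C_\xi\nu(1+f(N))\le C_1\xi+\tfrac14f(N),$$
where $C_1$ does not depend on $\xi$.

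*Equality in law.* For every $x\ge2C_1\xi$, it follows that
$$\mathbb P(f(N)>x)=\mathbb P(f(N')>x)\le m^{-3}+\mathbb P(f(N)>2x).$$
By (8), $f(N)\le\sqrt m$. Iterating $O(\log m)$ times gives $\mathbb P(f(N)>2C_1\xi)=O(m^{-3}\log m)$. A union bound over $i$, (9) and Proposition 2(ii) prove the bound on $NS(t)$.

For $NY$, note that $\|NY\|_m\le C\nu^2$ and $e^TN'Y=v^TNY$. The same spherical tail bound gives $\|e^TNY\|\le C\nu$ with probability at least $1-m^{-3}$. The contribution of $e_i-e$ is also $O(\nu)$, and a union bound finishes the proof. ∎

### KPALM Exact Recovery Proof (Theorem 1)

The projection onto $\Sigma$ has the form $P_\Sigma(z)_j=\max\{z_j-\chi,-1\}$ for a scalar $\chi$. We need two consequences, for $a>0$.

**(a)** If $z_l-z_j\ge a$ for all $j\ne l$, then these gaps are at least $\min\{a,1\}$ after projection. Indeed, the largest projected entry is nonnegative.

**(b)** If $s\in\Sigma$ and $f_l-f_j\ge a$ for all $j\ne l$, then $s^+=P_\Sigma(s+f)$ is the $l$-th vertex, or $s_l^+\ge s_l+a/2$. This is clear if $f_l-\chi\ge a/2$. Otherwise no other entry increases, and any other entry that remains above $-1$ decreases by more than $a/2$. The claim follows because the entries sum to zero.

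Assume that the start is aligned and that the conclusions of Propositions 1–3 hold. Let $t_0\le t\le t_1$, so that $c_t\le\Lambda\sigma_t$.

Both $\Pi S(t)$ and $M\Pi S(t)$ equal $\sigma_tV+O(\xi\sigma_t)$. By Proposition 1(ii), this holds entrywise. The column means of $S(t)$ are $O(\xi\sigma_t)$. Thus (5) and Proposition 3 give, entrywise,
$$MS(t)=(1-\beta)\sigma_tV+\beta S(t)+O(\xi\sigma_t).$$
Also $\langle s^l,Ms^l\rangle_m=(k-1)\sigma_t^2+O(\xi\sigma_t)$ for every $l$. For a point $i$ in cluster $l$ and $j\ne l$, (2) now gives
$$\Phi_{il}-\Phi_{ij}\ge(1-\beta)\kappa\sigma_t+\beta(S_{il}-S_{ij})-C\xi\sigma_t.\tag{10}$$

Set $\kappa_t=\kappa-C\xi(1+\sum_{t_0\le t'<t}\omega_{t'})$. By (6), $\kappa_t\ge\kappa/2$ if $\xi$ is small. We claim that
$$S_{il}(t)-S_{ij}(t)\ge\kappa_t\sigma_t\qquad(j\ne l).$$
At $t_0$, this follows from Proposition 2 and Proposition 1(ii)–(iii). If it holds at $t$, then by (10) the gaps before projection are at least
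$$\sigma_t(1+h_t)(\kappa_t-C\xi\omega_t)\ge\sigma_{t+1}\kappa_{t+1}.$$
Property (a) completes the induction.

Consequently (10) is at least $\kappa\sigma_t/4$ throughout $[t_0,t_1]$. By (b), $S_{il}$ increases by at least $\kappa h_t\sigma_t/8$ per step until the row reaches its correct vertex, where it stays. Moreover,
$$\frac\kappa8\sum_{t=t_0}^{t_1}h_t\sigma_t\ge\frac\kappa8\int_\xi^\Lambda\min\{1,1/c\}\,dc>k.$$
Since $-1\le S_{il}\le k-1$, we conclude that $S(t_1+1)=Y$.

The bound on $NY$ gives (10) at $S=Y$, with $1$ in place of $\sigma_t$. So $Y$ is fixed by every later step. All column means have stayed in $[-\frac12,\frac12]$, so no cluster has become empty.

The probabilities follow from Propositions 2 and 3, since independent starts are aligned independently given the data. For $\alpha(t)\equiv\rho+\gamma$ we have $h_t\ge1$. Together with $c_1\ge\tau/m$, this gives $t_1=O(\log(1/\tau))$. ∎

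## 7. ε-KPALM Proofs

### Key Estimates

We have $\rho\ge\mathrm{SNR}\ge(2+\delta)\log m$. Put $\kappa=1-\sqrt{2/(2+\delta)}$. Gaussian and chi-square tail bounds, with $R^2\le\eta^2m\rho$, show that w.h.p., for all $i$,
$$\|Z\|\le C\eta\sqrt{m\rho},\qquad\big|\|z^i\|^2-n\big|\le CR\sqrt\rho,$$
$$|\langle z^i,\theta\rangle|\le(1-\kappa)\rho,\qquad\Big|\Big\langle z^i,\frac1m\sum_j(1\pm y_j)z^j\Big\rangle\Big|\le C\eta\rho.\tag{11}$$
In the last bound, the term $j=i$ is $O(R^2/m)$. The rest is conditionally Gaussian with standard deviation $O(R/\sqrt m)$. Fix such data and any outliers.

Let $\|x\|,\|x'\|\le2\sqrt\rho$.

- For $i\in\mathcal I$, we have $\vartheta_i(x)=1+O(\sqrt\rho/R)=1+O(\eta)$.
- For an outlier, $\vartheta_i(x)\le R/\varepsilon$ and $\vartheta_i(x)\|a^i-x'\|\le2R$, wherever it lies.

Let $J(x,x')$ have rows $\vartheta_i(x)(a^i-x')^T$. Since $\sqrt q\,R\le\eta\sqrt{m\rho}$,
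$$\|J(x,x')-y\theta^T+\mathbf 1x'^T\|\le C\eta\sqrt{m\rho}.\tag{12}$$

For $|\bar s|\le\frac14$, the denominator of $T(s,x)$ is $m\Omega$, where $\Omega=1+\bar s+O(\eta)$. Its numerator is $J(x,0)^T(\mathbf 1+s)$. Direct differentiation gives
$$D_sT=\frac{J(x,T)^T}{m\Omega},\qquad D_xT=\frac1{m\Omega}J(x,T)^T\operatorname{diag}\Big(\frac{1+s_i}{R\,d_i(x)}\Big)J(x,x).$$
Using (12) and $d_i\ge\varepsilon$, we get
$$T(s,x)=\frac{\langle y,s\rangle_m}{1+\bar s}\,\theta+O(\eta\sqrt\rho),\tag{13}$$
$$D_sT[u]=\frac{\langle y,u\rangle_m\theta-\bar u\,T+O(\eta\sqrt\rho\|u\|_m)}{\Omega},\qquad\|D_xT\|\le C\eta^2.\tag{14}$$

In particular, centers in the ball of radius $2\sqrt\rho$ remain there while $|\bar s|\le\frac14$. The map $T(0,\cdot)$ is a contraction of this ball. Its fixed point is a stationary point of the strictly convex function $\sum_id_i$, so it is the initial center. By (13), it has norm $O(\eta\sqrt\rho)$.

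The Jacobian of $x\mapsto(Rd_i(x))_i$ is $-J(x,x)$. By (12),
$$F=\varphi\,y-\frac{\|x^1\|^2-\|x^2\|^2}{4\rho}\mathbf 1+\psi(x^1)-\psi(x^2),\qquad\varphi=\frac{\langle\theta,x^1-x^2\rangle}{2\rho},\tag{15}$$
where $\psi$ is $C\eta/\sqrt\rho$-Lipschitz with values in $(\mathbb R^m,\|\cdot\|_m)$.

### Escape Proof (Proposition 4)

Here $s(1)=s(0)=\tau\zeta$, with $\zeta$ uniform on $[-1,1]^m$.

Consider two runs $s,s'$ with the prescribed initial centers, whose assignments have $\|\cdot\|_m$-norm at most $\eta$ up to time $t\ge1$. By (13), their centers have norm $O(\eta\sqrt\rho)$. Put
$$\pi_t=\langle y,s(t)-s'(t)\rangle_m,\qquad\pi_t^\perp=\|s(t)-s'(t)-\pi_ty\|_m,\qquad r_t=\max_{j\le t}\|s(j)-s'(j)\|_m.$$
By (14) and induction, their first centers differ by $\pi_t\theta+O(\eta\sqrt\rho\,r_t)$. Their second centers differ by $-\pi_t\theta+O(\eta\sqrt\rho\,r_t)$. By (15), before clipping,
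$$\pi_{t+1}=(1+h_t)\pi_t+O(\eta h_tr_t),\qquad\pi_{t+1}^\perp\le\pi_t^\perp+C\eta h_tr_t.\tag{16}$$

First take the stationary run $s'\equiv0$. Let $E_t=\tau\prod_{j=1}^{t-1}(1+h_j/4)$, so that $E_{t_*}\le m^{-8}$.

As long as $|\pi_j|\le E_j/\xi$ for $j\le t<t_*$, induction in (16) gives $r_t\le2E_t/\xi$ and $\pi^\perp_{t+1}\le E_{t+1}$. This uses that $\eta/\xi=\sqrt\eta$ is small. The next iterate has norm at most $CE_{t+1}/\xi$, so no clipping occurs.

Suppose that $|\pi_{t_2}|>E_{t_2}/\xi$ at a first time $t_2\le t_*$. Then $c=|\pi_{t_2}|$ satisfies $\pi^\perp_{t_2}\le\xi c$ and $r_{t_2}\le2c$. Both required bounds follow.

Call $\zeta$ *bad* if there is no such time. Compare two bad starts that differ by $ay$, with $a>0$. Now $\pi_1=\tau a$ and $\pi_1^\perp=0$. Induction in (16) gives $\pi_t^\perp\le\pi_t$ and $\pi_{t+1}\ge(1+h_t/2)\pi_t$. Since both starts are bad, $\pi_{t_*}\le2E_{t_*}/\xi$. Hence, by Definition 1,
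$$a\le\frac2\xi\prod_{t<t_*}\frac{1+h_t/4}{1+h_t/2}\le\frac2\xi\exp\Big(-\frac14\sum_{t<t_*}\frac{h_t}{1+h_t}\Big)\le\frac2{\xi m^4}.$$

Each line parallel to $y$ therefore meets the bad set in length at most $2\sqrt m/(\xi m^4)$. The projection of the cube onto $y^\perp$ has volume $2^{m-1}\sqrt m$. By Fubini's theorem, the bad set has probability at most $1/(\xi m^3)$. ∎

### Growth Proof (Proposition 5)

Put $p_t=\frac12(x^1(t)-x^2(t))$. Define $c_{t_2}=c$, $c_{t+1}=c_t+h_t\varphi_t$ and $r_t=\|s(t)-c_ty\|_m$. We show by induction that, while $c_t<1$,
$$r_t\le C_2\xi c_t,\qquad\|p_t-c_t\theta\|\le\tfrac12c_t\sqrt\rho.\tag{17}$$

Assume (17) up to time $t$. Then $\varphi_t\ge c_t/2$, $\|p_t\|\le3\varphi_t\sqrt\rho$ and $|\bar s(t)|\le r_t$. By (13), $\|x^1(t)+x^2(t)\|\le C(\eta+r_t)\sqrt\rho$. Thus (15) gives
$$\|s(t)+h_tF(t)-c_{t+1}y\|_m\le r_t+C(\eta+r_t)(c_{t+1}-c_t).\tag{18}$$
Here $C$ does not depend on $C_2$, provided that $C_2\xi\le\frac14$.

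If $c_{t+1}<1$, clipping fixes $c_{t+1}y$, so the right side of (18) bounds $r_{t+1}$. It follows that
$$\eta+r_{t+1}\le(\eta+r_{t_2})\,e^{C(c_{t+1}-c_{t_2})}.$$
Since $r_{t_2}\le\xi c_{t_2}$, this gives the first bound in (17) with an absolute $C_2$.

For the second bound, integrate (14) from $-s$ to $s$, where $s=s(t+1)$:
$$p_{t+1}=\langle y,s\rangle_m\theta+O\big(\sqrt\rho\,(\eta\|s\|_m+|\bar s|)+\eta^2\|p_t\|\big)=c_{t+1}\theta+O(\xi c_{t+1}\sqrt\rho).$$
This closes the induction.

Since $c_{t+1}\ge(1+h_t/2)c_t$ and $\sum h_t=\infty$, there is a first step with $c_{t+1}\ge1$. At that step, (18) is at most $C\xi c_{t+1}$. For $c\ge1$ and real $a$,
$$|\operatorname{clip}(c+a)-1|\le2|a|/c.$$
Applying this in each coordinate gives $\|s(t+1)-y\|_m\le C\xi$. ∎

### Identification Proof (Proposition 6 and Theorem 2)

Let $u_i=1-y_is_i\in[0,2]$ for $i\in\mathcal I$, and $u_i=0$ otherwise. Suppose that $\|u\|_m$ is at most the bound $C\xi$ of Proposition 5. Since $q/m\le\eta^4$, we have $\|s-y\|_m=O(\xi)$. By (13), $x^1=\theta+O(\xi\sqrt\rho)$ and $x^2=-\theta+O(\xi\sqrt\rho)$.

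More precisely, the numerator of $x^1$, divided by $m$, equals
$$(1+O(\xi))\,\theta+\frac1m\sum_{j=1}^m(1+y_j)z^j-\frac1m\sum_{j\in\mathcal I}y_ju_jz^j+v,$$
where the coefficient of $\theta$ is a scalar. The remainder $v$ has two parts:

- The terms indexed by outliers have total norm $O(qR/m)$.
- The vector $m^{-1}\sum_{j\in\mathcal I}(1+s_j)(\vartheta_j-1)z^j$ has norm at most $C(\|Z\|/\sqrt m)(\sqrt\rho/R)$.

Thus $\|v\|\le C\eta\rho/R$, and $|\langle z^i,v\rangle|\le C\eta\rho$ for every $i$. The expansion for $x^2$ is symmetric.

For $i\in\mathcal I$, factoring a difference of squares gives
$$F_i=(1+O(\eta))\,\frac{2\langle a^i,x^1-x^2\rangle-\|x^1\|^2+\|x^2\|^2}{4\rho}.$$
Insert the expansions and use (11). For sufficiently small $\eta=\eta(\delta)$,
$$y_iF_i\ge\frac\kappa2-g_i,\qquad g_i:=\frac C{m\rho}\Big|\Big\langle z^i,\sum_jy_ju_jz^j\Big\rangle\Big|,\qquad\|g\|_m\le C\eta^2\|u\|_m.$$

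The next iterate therefore satisfies $u_i^+\le\min\{2,(u_i-h_t\kappa/2+h_tg_i)_+\}$. With $h'=\min\{h_t,4/\kappa\}$, this implies
$$u_i^+\le(1-h'\kappa/4)\,u_i+h'g_i.$$
For $h_t\le4/\kappa$, use $u_i\le2$. For larger $h_t$, the right side is $4g_i/\kappa$, and the inequality follows by separating the cases $g_i\ge\kappa/2$ and $g_i<\kappa/2$.

Consequently $\|u^+\|_m\le(1-h'\kappa/8)\|u\|_m$. The hypothesis on $u$ persists, and $u(t)\to0$ because $\sum_t\min\{h_t,4/\kappa\}=\infty$.

Eventually every $g_i$ is at most $\kappa/4$. From then on, each $u_i$ decreases by at least $h_t\kappa/4$ per step until it reaches zero, where it stays. This proves Proposition 6.

At that point $s$ differs from $y$ in at most $q$ coordinates, so (13) places the centers within $C\eta\sqrt\rho$ of $\pm\theta$. Together with Propositions 4 and 5, this proves Theorem 2. ∎
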